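# SATURATED MAXIMAL FLOWS IN AN ANISOTROPIC NETWORK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the max-flow min-cut theorems for domains in Euclidean space, due to Iri [12], Strang [17] and Nozawa [16], the values allowed to a flow at each point form a convex set. In this paper we ask how much of that set a maximal flow has to use, and what remains of the theorem when convexity is dropped.

The question is suggested by finite networks. If the unsaturated arcs of a maximal flow contain a cycle, one can push flow around the cycle until one more arc is saturated. Hence there is a maximal flow whose unsaturated arcs form a forest. This is one way to the integrality theorem of Ford and Fulkerson [9]. A cubic lattice in $R^n$ has $n$ arcs per node, while a forest has fewer than one. So one may guess that in the continuous limit a suitable maximal flow has, at almost every point, at most one unsaturated component. Its values would then lie on the edges of the capacity box.

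We turn to the continuous problem in the form given in [16]. Let $\Omega$ be a bounded Lipschitz domain in $R^n$, $n\geq2$, and let $A$, $B$ be disjoint Borel subsets of $\partial\Omega$. Let $\Gamma(x)$ be uniformly bounded compact convex sets which contain $0$ and depend continuously on $x\in\Omega$. The max-flow problem (MF) is to maximize $\int_A\sigma\cdot\nu\,dH_{n-1}$ subject to

$$\operatorname{div}\sigma=0\ \text{ on }\Omega,\qquad \sigma\cdot\nu=0\ \text{ on }\partial\Omega-(A\cup B),\qquad \sigma(x)\in\Gamma(x)\ \text{ a.e.}$$

For a compact convex set $P$, we denote by $\operatorname{sk}P$ the union of its faces of dimension at most one. We shall prove the following.

(I) There is always a maximal flow with $\sigma(x)\in\partial\Gamma(x)$ a.e. (Theorem 4.2). In an isotropic network with continuous capacity $c$, this says $|\sigma|=c$ a.e.

(II) There is a maximal flow with $\sigma(x)\in\operatorname{sk}\Gamma(x)$ a.e. in the following two cases (Theorem 5.2). In the first, $\Gamma(x)=c(x)P$, where $P$ is a polytope or has dimension at most three. In the second, $\Gamma(x)$ is a simple polytope given by nondegenerate inequalities $v\cdot\xi_i\le c_i(x)$ with constant $\xi_i$, for instance a box. The functions $c$, $c_i$ are assumed to be continuous and locally of bounded variation.

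(III) Statement (II) fails in $R^3$ for boxes whose sides are only Hölder continuous, and for parallelepipeds whose faces turn, even smoothly (Theorem 5.4).

(IV) Replace $\Gamma(x)$ in (MF) by any set $G(x)$ whose convex hull is $\Gamma(x)$. If all $\Gamma(x)$ contain a fixed ball about $0$, the supremum of the flow values still equals the value of the min-cut problem (Theorem 6.1). Suppose moreover that $G$ is constant, and that its convex hull $P$ is a polytope or $n\le3$. Then the supremum is attained for all $\Omega$, $A$, $B$ if and only if $G\supset\operatorname{sk}P$ (Theorem 6.2).

In (I) and (II) we actually modify an arbitrary field with values in $\Gamma(x)$ whose divergence is a measure, keeping its divergence and its flux through $\partial\Omega$. So these results apply also to the problem of Strang's type and to the dynamic problem of [16]. We do not settle (II) for general curved sets $P$ of dimension four or more.

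The finite argument does not carry over, since an extreme point of a set of flows may be unsaturated on a set of positive measure (Remark 4.4). For extreme flows on measurable graphs, which is a different model, see Yu, Zhang and Zhou [18]. We use instead the Baire category method for differential inclusions (Bressan and Flores [3], Dacorogna and Marcellini [6]), in the version with points of continuity found in Kirchheim [13].

Inclusions for divergence-free fields and closed forms have been solved in [1], [2], [5], [14]. These works start from a piecewise smooth or continuous field, which is kept in the (relative) interior of the constraint set wherever it is to be changed. For example, [5; Theorem 1] requires a field which is continuous and strictly admissible on an open set and already solves the inclusion outside it. A maximal flow is only known to be bounded and measurable, and the set where it is unsaturated may be nowhere dense. In (II) we must even change it at points where minimal cuts force it to lie on $\partial\Gamma(x)$. For $n=2$ and $\operatorname{div}\sigma=0$, a stream function reduces (I) to an inclusion for a scalar gradient, where rough data can be handled (see [3], [6], Müller and Sychev [15]). We claim no novelty in that case. The scalar constructions take maxima and minima of functions, and these operations have no counterpart for flows if $n\geq3$.

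Our main tool is a perturbation theorem which needs neither continuity nor strict admissibility. We do not construct the perturbation, but deduce its existence from flow-cut duality. In §2 we prepare the category argument and a one-sided Poincaré inequality. The latter is adapted from Ferreira Pinto [8], whose proof goes back to the sorting argument of [11]. The perturbation theorem is proved in §3. We obtain (I) in §4, (II) and (III) in §5, and (IV) in §6.

## 2. Circulations and functions decreasing along a cone

Throughout, $n\geq 2$ and $\Omega$ is a bounded Lipschitz domain in $R^n$. We write $m_n$ for the Lebesgue outer measure, $H_{n-1}$ for the Hausdorff measure and $U_r$ for the open ball $B(0,r)$. As in [16] we assume:

(2.1) $\Gamma(x)$ is compact and convex and contains $0$ for each $x\in\Omega$.

(2.2) $\Gamma$ is continuous on $\Omega$ with respect to the Hausdorff distance.

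(2.3) $\bigcup_{x\in\Omega}\Gamma(x)$ is bounded.

The next condition is assumed only where it is mentioned.

(2.4) There is $\rho_0>0$ such that $U_{\rho_0}\subset\Gamma(x)$ for all $x\in\Omega$.

We set $\beta_\Gamma(\xi,x)=\max_{v\in\Gamma(x)}\xi\cdot v$ and

$$K_\Gamma=\{\sigma\in L^\infty(\Omega;R^n);\ \sigma(x)\in\Gamma(x)\text{ a.e.}\}.$$

Let $DM(\Omega)$ be the space of bounded vector fields whose divergence is a Radon measure on $\Omega$. If $\sigma$ is bounded and $\operatorname{div}\sigma\in L^n(\Omega)$, then $\sigma\cdot\nu\in L^\infty(\partial\Omega)$ is determined by Green's formula

$$\int_{\partial\Omega}u\,\sigma\cdot\nu\,dH_{n-1}=\int_\Omega(\sigma\cdot\nabla u+u\operatorname{div}\sigma)\,dx,\qquad u\in C^\infty(R^n);$$

see [16; Theorem 2.3]. This gives a meaning to (MF). The value of the min-cut problem is

$$MC=\inf_S\int_{\Omega\cap\partial^*S}\beta_\Gamma(-\nu_S(x),x)\,dH_{n-1}(x).$$

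Here $S$ runs over the subsets of $\Omega$ such that $\chi_S\in BV(\Omega)$ has trace $1$ a.e. on $A$ and $0$ a.e. on $B$, and $\nu_S$ is the outer normal on the reduced boundary $\partial^*S$. We quote the static case of [16; Theorems 5.3, 5.6 and Remark 5.7].

**Theorem 2.1.** *Problem* (MF) *has a maximal flow, and its value is $MC$.*

By a *circulation* in a bounded open set $W$ we mean a field $\tau\in L^\infty(W;R^n)$ such that $\int_W\tau\cdot\nabla u\,dx=0$ for all $u\in C_0^\infty(R^n)$. We extend it by zero outside $W$. Taking $u=x_i$ on $W$, we see that $\int\tau\,dx=0$. For $\sigma\in K_\Gamma$ we set

$$[\sigma]=\{\sigma'\in K_\Gamma;\ \sigma'-\sigma\text{ is a circulation in }\Omega\}.$$

All elements of $[\sigma]$ have the same divergence and, when it is defined, the same normal trace. In particular, if $\sigma$ is a maximal flow, so is every element of $[\sigma]$.

Weak and strong convergence refer to $L^2(\Omega;R^n)$. We call $\sigma\in K_\Gamma$ *stable* if every sequence in $[\sigma]$ which converges weakly to $\sigma$ converges strongly. The next two lemmas are the standard part of the category method.

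**Lemma 2.2.** *For $\sigma\in K_\Gamma$, the set $[\sigma]$ is compact and metrizable in the weak topology, and its stable elements form a dense $G_\delta$ subset.*

Proof. The set is bounded, convex and strongly closed, which gives the first assertion. An element is stable exactly when the $L^2$-norm, regarded as a function on $[\sigma]$, is weakly continuous at it. This function is lower semicontinuous, so its points of continuity form a dense $G_\delta$ set.

**Lemma 2.3.** *Let $\sigma\in K_\Gamma$, $E\subset\Omega$ and $\gamma>0$. Let $\mathcal W$ be a family of mutually similar open ellipsoids in $\Omega$ such that a.e. point of $E$ is the center of arbitrarily small members of $\mathcal W$. Suppose that each $W\in\mathcal W$ carries a circulation $\tau_W$ with*

$$\sigma+\tau_W\in K_\Gamma,\qquad\int|\tau_W|\,dx\geq\gamma\,m_n(W).$$

*Then there are $\sigma^j\in[\sigma]$ such that $\sigma^j\to\sigma$ weakly and $\|\sigma^j-\sigma\|_{L^1}\geq\gamma\,m_n(E)$.*

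Proof. By Vitali's covering theorem, which does not require $E$ to be measurable, countably many disjoint members of $\mathcal W$ of diameter less than $1/j$ cover almost all of $E$. Let $\tau^j$ be the sum of the corresponding $\tau_W$. Then $\sigma^j=\sigma+\tau^j$ belongs to $[\sigma]$ and satisfies the required inequality. Each $\tau_W$ has mean zero, so

$$\Big|\int\varphi\,\tau^j\,dx\Big|\le j^{-1}\sup|\nabla\varphi|\cdot\|\tau^j\|_{L^1}$$

for $\varphi\in C_0^\infty(R^n)$. The $\tau^j$ are uniformly bounded by (2.3), and hence $\tau^j\to0$ weakly.

Next let $C$ be a polyhedral convex cone in $R^n$ with vertex at the origin. We set

$$b(\xi)=\max\{\xi\cdot v;\ v\in C,\ |v|\le1\}.$$

This function is sublinear, and $0\le b(\xi)\le|\xi|$. Let $\mathcal F$ be the space of bounded $C^\infty$ functions on $R^n$ with bounded gradient, and let

$$\mathcal D=\{a\in\mathcal F;\ v\cdot\nabla a\le0\text{ on }R^n\text{ for all }v\in C\}.$$

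Thus $a\in\mathcal F$ belongs to $\mathcal D$ if and only if $b(\nabla a)=0$. For an orthant, the following inequality is essentially [8; Theorem 1.2].

**Proposition 2.4.** *There are constants $R\geq1$ and $k>0$, depending only on $C$, such that*

$$\inf_{a\in\mathcal D}\int_{U_1}|g-a|\,dx\le k\int_{U_R}b(\nabla g)\,dx\qquad\text{for all }g\in\mathcal F.$$

The proof rests on a lemma in one variable. For a Lipschitz function $\varphi$ on $(-1,1)$, let $\varphi^*$ be its nonincreasing rearrangement on $(-1,1)$. Recall that rearrangement preserves order, is a contraction for the supremum norm, and does not increase the Lipschitz constant.

**Lemma 2.5.** *Let $\varphi$, $\psi$ be Lipschitz functions on $(-1,1)$ and let $0<t<2$. Then*

(1) $\displaystyle\sup|\varphi-\varphi^*|\le\int_{-1}^1(\varphi')^+ds$,

(2) $\displaystyle\int_{-1}^{1-t}(\psi^*(s+t)-\varphi^*(s))^+ds\le\int_{-1}^{1-t}(\psi(s+t)-\varphi(s))^+ds$.

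Proof. (1) Denote the right hand side by $M$. The function $\eta(s)=\varphi(s)-\int_{-1}^s(\varphi')^+$ is nonincreasing, and $\eta\le\varphi\le\eta+M$. Hence also $\eta\le\varphi^*\le\eta+M$.

(2) The right hand side is the integral over all real $r$ of the measure of

$$\{s\in(-1,1-t);\ \psi(s+t)>r\geq\varphi(s)\}.$$

This measure is at least $\big(m_1(\{\psi>r\})-t-m_1(\{\varphi>r\})\big)^+$. Equality holds if both functions are nonincreasing, and the lower bound is unchanged by rearrangement.

Proof of Proposition 2.4. Let $V=C\cap(-C)$ and let $\pi$ be the orthogonal projection onto $V^\perp$. Let $g_0(x)$ be the mean of $g$ over $\pi x+(V\cap U_1)$. Then $g_0\in\mathcal F$ is invariant under translations in $V$. The component of $\nabla g$ in $V$ has length at most $b(\nabla g)$. So Poincaré's inequality on the balls $\pi x+(V\cap U_1)$ gives

$$\int_{U_1}|g-g_0|\,dx\le\text{const.}\int_{U_2}b(\nabla g)\,dx.\tag{2.5}$$

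If $C=V$, then $g_0\in\mathcal D$ and we are done.

Otherwise $C=V+(C\cap V^\perp)$, and the cone $C\cap V^\perp$ contains no line. We choose a unit vector $e\in V^\perp$ and generators $v_1,\dots,v_N$ of $C\cap V^\perp$ such that $v_i\cdot e=1$. Set

$$\Sigma=\{x;\ |x\cdot e|<1\},\qquad\Sigma_r=\Sigma\cap U_r,\qquad d=2\max_i|v_i|.$$

For a bounded Lipschitz function $h$ on $\Sigma$, define $T_ih$ by rearranging the function $s\mapsto h(y+sv_i)$ on $(-1,1)$ for each $y\in e^\perp$. Then $T_ih$ is bounded and Lipschitz, and it is invariant under translations in $V$ if $h$ is. The chords of $\Sigma$ which are parallel to $v_i$ and meet $U_r$ fill a set lying between $\Sigma_r$ and $\Sigma_{r+d}$. Integrating Lemma 2.5 (1) over these chords, we get

$$\int_{\Sigma_r}|T_ih-h|\,dx\le2\int_{\Sigma_{r+d}}(v_i\cdot\nabla h)^+dx.\tag{2.6}$$

Next apply Lemma 2.5 (2) to

$$\varphi(s)=h(y+sv_i),\qquad\psi(s)=h(y+t(v_j-v_i)+sv_i).$$

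Since $v_j-v_i\in e^\perp$, we have $\psi(s+t)=h(x+tv_j)$ and $\psi^*(s+t)=T_ih(x+tv_j)$ at $x=y+sv_i$. We integrate over the same chords, divide by $t$ and let $t\to0$. By dominated convergence,

$$\int_{\Sigma_r}(v_j\cdot\nabla T_ih)^+dx\le\int_{\Sigma_{r+d}}(v_j\cdot\nabla h)^+dx.\tag{2.7}$$

Now set $g_i=T_ig_{i-1}$ for $i=1,\dots,N$. The function $g_i$ is nonincreasing in the direction $v_i$, and by (2.7) the later steps preserve this property. Extend $g_N$ by the constant $\sup g$ on $\{x\cdot e\le-1\}$ and by $\inf g$ on $\{x\cdot e\geq1\}$. The extension is nonincreasing in every direction of $C$. So its regularizations belong to $\mathcal D$, and they tend to $g_N$ in $L^1(U_1)$. From (2.6) and (2.7),

$$\int_{U_1}|g_N-g_0|\,dx\le2\sum_{i=1}^N\int_{U_{1+Nd}}(v_i\cdot\nabla g_0)^+dx\le\text{const.}\int_{U_{2+Nd}}b(\nabla g)\,dx.$$

The last inequality holds because $v_i\cdot\nabla g_0(x)$ is the mean of $v_i\cdot\nabla g$ over $\pi x+(V\cap U_1)$. Together with (2.5) this completes the proof.

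We need a truncated form of this inequality, in which the gradient of $u$ counts only where $u$ is close to the comparison function.

**Lemma 2.6.** *Let $u\in C_0^\infty(R^n)$ and $\varepsilon>0$. Then there is $a\in\mathcal D$ such that $f=\tanh(u-a)$ satisfies*

$$\int_{U_1}f^2dx\le2k\int_{U_R}(1-f^2)\,b(\nabla u)\,dx+\varepsilon.$$

Proof. Set $J(g)=\int_{U_1}\log\cosh(u-g)\,dx$ and choose $a\in\mathcal D$ with $J(a)\le\inf_{\mathcal D}J+\varepsilon/2$. The second derivative of $\log\cosh$ is at most $1$, so

$$\log\cosh(t-\tanh t)\le\log\cosh t-\tfrac12\tanh^2t.$$

Hence

$$J(a+f)\le J(a)-\frac12\int_{U_1}f^2dx.$$

On the other hand, $\nabla(a+f)=f^2\nabla a+(1-f^2)\nabla u$, and so $b(\nabla(a+f))\le(1-f^2)b(\nabla u)$. Since $J$ is Lipschitz on $L^1(U_1)$ with constant $1$, Proposition 2.4 applied to $a+f$ yields

$$\inf_{\mathcal D}J\le J(a+f)+k\int_{U_R}(1-f^2)\,b(\nabla u)\,dx.$$

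The lemma follows from these two inequalities and the choice of $a$.

## 3. Perturbation theorem

In this section $C$ is a polyhedral convex cone which contains the plane spanned by the coordinate vectors $e_1$, $e_2$. We keep the notation $b$, $\mathcal D$, $k$, $R$ of §2 and set $U=U_{R+1}$.

Let $s\in L^\infty(U;R^n)$. We denote by $\mathcal T(s)$ the set of all $\tau\in L^\infty(U;R^n)$ such that

$$s(x)+\tau(x)\in\operatorname{conv}\big(\{s(x)\}\cup(C\cap\bar U_1)\big)\quad\text{a.e. on }U.$$

These are the fields admissible in a residual network of $s$. We begin with a duality relation for this network.

**Lemma 3.1.** *Let $w\in L^\infty(U;R^n)$. Then*

$$\max\Big\{\int_U\tau\cdot w\,dx;\ \tau\in\mathcal T(s)\text{ is a circulation in }U\Big\}=\inf_{u\in C_0^\infty(R^n)}\Psi(u),$$

*where*

$$\Psi(u)=\int_U\big(b(\xi)-s\cdot\xi\big)^+dx,\qquad\xi=\nabla u+w.$$

Proof. The set $\mathcal T(s)$ is convex and weakly compact in $L^2$, and it contains $0$. The function $\int_U\tau\cdot(\nabla u+w)\,dx$ is affine in $u$, and linear and weakly continuous in $\tau$. By the minimax theorem [7; Theorem 2], the maximum over $\tau\in\mathcal T(s)$ and the infimum over $u$ may be interchanged.

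The infimum over $u$ is $\int_U\tau\cdot w\,dx$ if $\tau$ is a circulation, and $-\infty$ otherwise. The maximum over $\tau$ is $\Psi(u)$. To see that this value is attained, note that $b(\xi)=\xi\cdot v$, where $v$ is the normalized projection of $\xi$ onto $C$ (and $v=0$ if the projection vanishes). Take $\tau=v-s$ where $b(\xi)>s\cdot\xi$, and $\tau=0$ elsewhere.

**Theorem 3.2.** *There is $\kappa>0$, depending only on $C$, with the following property. Let $s\in DM(U)$ satisfy $s(x)\in C$ a.e. and*

$$\int_U|s|\,dx+|\operatorname{div}s|(U)\le\kappa.\tag{3.1}$$

*Then $\mathcal T(s)$ contains a circulation $\tau$ with $\int_U|\tau_2|\,dx\geq\kappa$.*

Proof. Fix $\psi\in C_0^\infty(U_1)$ with $0\le\psi\le1$ and $\omega=\int\psi\,dx>0$. Let $w(x)=\theta x_1e_2$, where $\theta>0$ is so small that

$$|w|\le1\ \text{ on }U,\qquad2k\int_{U_R}|w|\,dx\le\omega/4.$$

We set

$$k_1=2\sup|\nabla\psi|+2,\qquad\kappa=\frac{\omega}{8(2k+k_1/\theta)}.$$

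Since $\tau\cdot w\le|\tau_2|$, it suffices by Lemma 3.1 to prove $\Psi(u)\geq\kappa$ for every $u\in C_0^\infty(R^n)$. Take $a$ and $f$ as in Lemma 2.6 with $\varepsilon=\omega/4$, and set

$$\xi=\nabla u+w,\qquad I=\int_{U_R}(1-f^2)\,b(\xi)\,dx.$$

First we bound $I$ from below, using the fact that $w$ is not a gradient. As $b(\nabla u)\le b(\xi)+|w|$, Lemma 2.6 gives $\int_{U_1}f^2dx\le2kI+\omega/2$. Hence

$$\int\psi(1-f^2)\,dx\geq\omega/2-2kI.\tag{3.2}$$

Let $h_i=(1-f^2)\xi_i$ for $i=1,2$. Since $\pm e_i\in C$, we have $|h_i|\le(1-f^2)b(\xi)$ and $\partial_ia=0$. Therefore

$$h_1=\partial_1f,\qquad h_2=\partial_2f+\theta x_1(1-f^2),$$

and so

$$\theta(1-f^2)=\partial_1h_2-\partial_2h_1+2\theta x_1fh_1.$$

We multiply by $\psi$ and integrate by parts to obtain $\theta\int\psi(1-f^2)\,dx\le k_1I$. With (3.2) this shows

$$I\geq4\kappa.\tag{3.3}$$

Next we bound $I$ from above. Take $\varphi\in C_0^\infty(U)$ with $0\le\varphi\le1$, $\varphi=1$ on $U_R$ and $|\nabla\varphi|\le2$. There is no bound for $\nabla a$, but $s\cdot\nabla a\le0$ a.e. because $s(x)\in C$. Thus

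$$(1-f^2)\,s\cdot\nabla u=s\cdot\nabla f+(1-f^2)\,s\cdot\nabla a\le s\cdot\nabla f.$$

Using $|f|\le1$, $|w|\le1$ and (3.1), we get

$$\begin{aligned}
I&\le\Psi(u)+\int_U\varphi(1-f^2)\,s\cdot\xi\,dx\\
&\le\Psi(u)+\int_U\varphi\,s\cdot\nabla f\,dx+\int_U|s|\,dx\\
&=\Psi(u)-\int_Uf\,s\cdot\nabla\varphi\,dx-\int_U\varphi f\,d(\operatorname{div}s)+\int_U|s|\,dx\\
&\le\Psi(u)+3\kappa.
\end{aligned}$$

By (3.3), $\Psi(u)\geq\kappa$. This completes the proof.

We transfer the theorem to small neighborhoods of a point. Let $\sigma$ be a field of class $DM$ near $x_0$. We call $x_0$ a *regular point* of $\sigma$ if

$$\int_{B(x_0,r)}|\sigma-\sigma(x_0)|\,dx=o(r^n),\qquad|\operatorname{div}\sigma|(B(x_0,r))=o(r^{n-1})$$

as $r\to0$. Almost every point is regular, since a Radon measure gives $B(x_0,r)$ the mass $O(r^n)$ for a.e. $x_0$. We set $\kappa_C=\kappa/m_n(U)$.

**Proposition 3.3.** *Let $\sigma\in K_\Gamma\cap DM(\Omega)$ and let $p$ be a field of class $DM$ near $x_0\in\Omega$. Assume that $x_0$ is a regular point of both and that $p(x_0)=\sigma(x_0)$. Let $L$ be an invertible matrix with mutually orthogonal columns such that*

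$$p(x)+L(C\cap\bar U_1)\subset\Gamma(x)\subset p(x)+LC\tag{3.4}$$

*for all $x$ near $x_0$. Then for all small $r>0$ the ellipsoid $W=x_0+rLU$ carries a circulation $\tau$ with*

$$\sigma+\tau\in K_\Gamma,\qquad\int|\tau|\,dx\geq\kappa_C\,|Le_2|\,m_n(W).$$

Proof. Set $s(y)=L^{-1}(\sigma-p)(x_0+rLy)$ for $y\in U$. By (3.4), $s(y)\in C$ a.e. By regularity, $\int_U|s|\,dy$ and

$$|\operatorname{div}s|(U)=r^{1-n}|\det L|^{-1}\,|\operatorname{div}(\sigma-p)|(W)$$

tend to $0$ with $r$. For small $r$, let $\hat\tau$ be the circulation given by Theorem 3.2 and define $\tau(x_0+rLy)=L\hat\tau(y)$. A change of variables shows that $\tau$ is a circulation in $W$. For a.e. $x\in W$, the vector $\sigma(x)+\tau(x)$ lies in the convex hull of $\sigma(x)$ and $p(x)+L(C\cap\bar U_1)$, and hence in $\Gamma(x)$. Finally $|L\hat\tau|\geq|Le_2|\,|\hat\tau_2|$, because the columns of $L$ are orthogonal. This gives the estimate.

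Let $\sigma\in K_\Gamma\cap DM(\Omega)$. We say that a regular point $x_0$ of $\sigma$ is *free* if there are $\delta>0$, a polyhedral convex cone $C'$ containing a two-dimensional linear subspace, and a field $p$, regular at $x_0$ with $p(x_0)=\sigma(x_0)$, such that

$$p(x)+(C'\cap\bar U_\delta)\subset\Gamma(x)\subset p(x)+C'\qquad\text{for all }x\text{ near }x_0.\tag{3.5}$$

**Corollary 3.4.** *If $\sigma\in K_\Gamma\cap DM(\Omega)$ is stable, then its free points form a null set.*

Proof. At a free point $x_0$, choose an orthogonal matrix $O$ such that $C=O^{-1}C'$ contains $\pm e_1$, $\pm e_2$. Proposition 3.3 applies with $L=\delta O$. So there is $\gamma(x_0)>0$ such that every small ball $W$ centered at $x_0$ carries a circulation $\tau$ with $\sigma+\tau\in K_\Gamma$ and $\int|\tau|\,dx\geq\gamma(x_0)m_n(W)$. By Lemma 2.3 and stability, the free points with $\gamma(x_0)\geq1/j$ form a null set for each $j$.

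## 4. The first saturation theorem

In this section $\Gamma$ is any mapping satisfying (2.1)–(2.3).

**Lemma 4.1.** *A compact set $D$ in the interior of $\Gamma(x_0)$ is contained in $\Gamma(x)$ for all $x$ near $x_0$.*

Proof. There is $\varepsilon>0$ such that $\xi\cdot v\le\beta_\Gamma(\xi,x_0)-\varepsilon$ whenever $v\in D$ and $|\xi|=1$. By (2.2), $\beta_\Gamma(\xi,x)\to\beta_\Gamma(\xi,x_0)$ uniformly in such $\xi$ as $x\to x_0$. The assertion follows because $\Gamma(x)$ is closed and convex.

**Theorem 4.2.** *Let $\sigma\in K_\Gamma\cap DM(\Omega)$. Every stable element $\sigma'$ of $[\sigma]$ satisfies $\sigma'(x)\in\partial\Gamma(x)$ a.e. In particular,* (MF) *has a maximal flow with this property, and such flows are weakly dense among all maximal flows.*

Proof. Let $x_0$ be a regular point of $\sigma'$ such that $\sigma'(x_0)$ is interior to $\Gamma(x_0)$. By Lemma 4.1, condition (3.5) holds with $C'=R^n$ and the constant field $p=\sigma'(x_0)$. By Corollary 3.4 such points form a null set. The last assertion follows from Theorem 2.1 and Lemma 2.2.

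For example, if a measure $F$ on $\Omega$ is the divergence of a field with $|\sigma|\le1$, then it is the divergence of a field with $|\sigma|=1$ a.e. This includes the critical case, in which no solution with $\|\sigma\|_{L^\infty}<1$ exists.

If an arbitrarily small part of the flow is given up, then the extreme points of $\Gamma(x)$ suffice. For continuous divergence-free $\sigma$ this is a case of [5; Theorem 1] when the sets of extreme points are compact and vary continuously.

**Theorem 4.3.** *Assume* (2.4). *Let $\sigma\in K_\Gamma\cap DM(\Omega)$ and $0\le\lambda<1$. If $\sigma'$ is a stable element of $[\lambda\sigma]$, then $\sigma'(x)$ is an extreme point of $\Gamma(x)$ for a.e. $x$.*

Proof. Fix $\delta>0$. Let $E$ be the set of $x$ for which there is a vector $v$ with $|v|=2\delta$ and $\sigma'(x)\pm v\in\Gamma(x)$. We have to show $m_n(E)=0$.

For $0<t\le1/2$ set

$$\sigma_t=(1-t)\sigma'+t\lambda\sigma\in[\lambda\sigma],\qquad\rho=t(1-\lambda)\rho_0/2.$$

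By convexity and (2.4), for a.e. $x_0\in E$ we have

$$\sigma_t(x_0)+[-v/2,v/2]+U_{2\rho}\subset\Gamma(x_0).$$

Let $L$ be a matrix with orthogonal columns whose second column is $v/2$ and whose other columns have length $\rho$. Then $\sigma_t(x_0)+L\bar U_1$ lies in the interior of $\Gamma(x_0)$. By Lemma 4.1, Proposition 3.3 applies to $\sigma_t$ at a.e. $x_0\in E$, with $C=R^n$ and $p=\sigma_t(x_0)$.

For fixed $t$ the resulting ellipsoids are mutually similar. So by Lemma 2.3 there are elements of $[\lambda\sigma]$, arbitrarily close to $\sigma_t$ in the weak topology, whose $L^1$-distance from $\sigma_t$ is at least $\kappa_{R^n}\delta\,m_n(E)$. This bound does not depend on $t$, and $\sigma_t\to\sigma'$ uniformly as $t\to0$. Since $[\lambda\sigma]$ is metrizable and $\sigma'$ is stable, a diagonal sequence gives $m_n(E)=0$.

REMARK 4.4. Let $\Omega=(0,1)^2$ and let $Y\subset(0,1)$ be a compact nowhere dense set of positive measure. A circulation $\tau$ in $\Omega$ has the form $(\partial_2\chi,-\partial_1\chi)$, where $\chi$ is Lipschitz on $R^2$ and vanishes outside $\Omega$. If $\tau_1\le0$ a.e. on $\{x_1\notin Y\}$, then $\chi$ vanishes on this dense set, and so $\tau=0$. This has two consequences.

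First, let $\Gamma(x)$ be the unit disc, and let $\sigma=0$ for $x_1\in Y$ and $\sigma=e_2$ for $x_1\notin Y$. If $\sigma\pm\tau\in[\sigma]$, then $\tau=0$ for $x_1\notin Y$ and hence everywhere. So $\sigma$ is an extreme point of $[\sigma]$, although it vanishes on a set of positive measure. Thus stable elements cannot be replaced by extreme points in Theorem 4.2.

Second, let $\Gamma(x)$ be the disc about $0$ of radius $2$ for $x_1\in Y$ and of radius $1$ otherwise. Then $[e_1]=\{e_1\}$. Thus (2.2) cannot be weakened to upper semicontinuity in Theorem 4.2.

## 5. The second saturation theorem

A *face* of a compact convex set $P$ is a convex subset which contains every segment of $P$ whose relative interior it meets. Faces are closed, and each point of $P$ lies in the relative interior of exactly one face. We consider the following two conditions.

(5.1) $\Gamma(x)=c(x)P$. Here $c$ is a bounded nonnegative function in $C(\Omega)\cap BV_{loc}(\Omega)$, and $P$ is a compact convex set containing $0$ which is a polytope or has dimension at most three.

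(5.2) $\Gamma(x)=\{v;\ v\cdot\xi_i\le c_i(x),\ i=1,\dots,N\}$, with constant vectors $\xi_i$ and $c_i\in C(\Omega)\cap BV_{loc}(\Omega)$. For each $x$ and each $v\in\Gamma(x)$, the vectors $\xi_i$ with $v\cdot\xi_i=c_i(x)$ are linearly independent.

Condition (5.2) includes the boxes $\prod_{i=1}^n[-c_i^-(x),c_i^+(x)]$ with $c_i^\pm\in C(\Omega)\cap BV_{loc}(\Omega)$ and $c_i^++c_i^->0$.

**Lemma 5.1.** *Assume* (5.1) *or* (5.2), *and let $\sigma\in K_\Gamma\cap DM(\Omega)$. Then a.e. point $x_0$ with $\sigma(x_0)\notin\operatorname{sk}\Gamma(x_0)$ is free.*

Proof. We may assume that $x_0$ is a regular point of $\sigma$, that $\sigma(x_0)\in\Gamma(x_0)$, and that the measures $|\nabla c|$ or $|\nabla c_i|$ give $B(x_0,r)$ the mass $O(r^n)$. Then the fields $p$ defined below are regular at $x_0$.

Suppose (5.1) holds. Then $c(x_0)>0$, and $q=\sigma(x_0)/c(x_0)$ lies in the relative interior of a face $\Phi$ of $P$ with $\dim\Phi\geq2$. Let $C'$ be the cone generated by $P-q$. It contains the linear subspace parallel to $\Phi$. We claim that $C'$ is polyhedral and that

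$$q+(C'\cap\bar U_\delta)\subset P\subset q+C'$$

for some $\delta>0$. This is clear if $P$ is a polytope or if $\Phi=P$. In the remaining case $\dim P=3$ and $\dim\Phi=2$. Then $P$ contains a circular cone whose base is a disc in $\Phi$ centered at $q$. Hence $C'$ is a closed half of a three-dimensional subspace, and the claim holds again. Multiplying by $c(x)$, we obtain (3.5) with $p(x)=c(x)q$ and with $\delta c(x_0)/2$ in place of $\delta$.

Suppose (5.2) holds. Let $\Lambda=\{i;\ \sigma(x_0)\cdot\xi_i=c_i(x_0)\}$. The face containing $\sigma(x_0)$ in its relative interior has dimension $n-\#\Lambda\geq2$. Therefore

$$C'=\{v;\ v\cdot\xi_i\le0\text{ for }i\in\Lambda\}$$

contains a plane. Choose vectors $\eta_i$ with $\eta_i\cdot\xi_j=\delta_{ij}$ for $i,j\in\Lambda$, and set

$$p(x)=\sigma(x_0)+\sum_{i\in\Lambda}\big(c_i(x)-c_i(x_0)\big)\eta_i.$$

Then $p(x)\cdot\xi_i=c_i(x)$ for $i\in\Lambda$. For $i\notin\Lambda$, the difference $c_i(x)-p(x)\cdot\xi_i$ has a positive lower bound near $x_0$. This gives (3.5).

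Combining this lemma with Corollary 3.4, Lemma 2.2 and Theorem 2.1, we obtain the second saturation theorem.

**Theorem 5.2.** *Assume* (5.1) *or* (5.2), *and let $\sigma\in K_\Gamma\cap DM(\Omega)$. Every stable element $\sigma'$ of $[\sigma]$ satisfies $\sigma'(x)\in\operatorname{sk}\Gamma(x)$ a.e. In particular,* (MF) *has a maximal flow with this property, and such flows are weakly dense among all maximal flows.*

For boxes satisfying (5.2), this confirms the guess made in §1: at a.e. point at least $n-1$ components of the flow are saturated.

To discuss sharpness we use cylinders. Let $\nu_0$ be a unit vector, let $q\cdot\nu_0>0$, and let $D$ be an open cube in $\nu_0^\perp$. We set

$$\Omega=\{y+tq;\ y\in D,\ 0<t<1\},\qquad A=D+q,\qquad B=D,\tag{5.3}$$

and $\ell(x)=(x\cdot\nu_0)/(q\cdot\nu_0)$.

**Lemma 5.3.** *In the situation* (5.3), *let $\sigma^0$ be a feasible flow of* (MF) *with $\sigma^0(x)\cdot\nu_0=\beta_\Gamma(\nu_0,x)$ a.e. Then $\sigma^0$ is maximal. If $\sigma$ is any maximal flow and $\tau=\sigma-\sigma^0$, then $\tau\cdot\nu_0=0$ a.e., and $\zeta(\ell)\tau$ is a circulation in $\Omega$ for every bounded Borel function $\zeta$.*

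Proof. By Green's formula the value of a feasible flow $\sigma$ is $\int_\Omega\sigma\cdot\nabla\ell\,dx$. Hence $\sigma^0$ is maximal and $\tau\cdot\nu_0=0$ a.e. Let $\zeta\in C_0^\infty((0,1))$ and $u\in C_0^\infty(R^n)$. The function $\zeta(\ell)u$ vanishes on $A\cup B$, so

$$0=\int_\Omega\tau\cdot\nabla(\zeta(\ell)u)\,dx=\int_\Omega\zeta(\ell)\,\tau\cdot\nabla u\,dx.$$

The general case follows by approximating $\zeta$ boundedly a.e.

The next theorem shows that in (5.2) one can neither replace bounded variation by Hölder continuity nor let the normals $\xi_i$ vary smoothly.

**Theorem 5.4.** *Let $\Omega=(0,1)^3$, let $A$ and $B$ be its top and bottom faces, and let $0<\varepsilon<1$. There are mappings $\Gamma$ satisfying* (2.1)–(2.4), *one of each of the types*

(1) *$\Gamma(x)=[-1,1]^2\times[-c(x),c(x)]$, where $c$ is Hölder continuous of every order less than $1$,*

(2) *$\Gamma(x)=M(x)[-1,1]^3$, where $M$ is a $C^\infty$ field of invertible matrices on $\bar\Omega$,*

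*with the following property. On a set of measure greater than $1-\varepsilon$, one has $\Gamma(x)=[-1,1]^3$ and every maximal flow equals $e_3$ a.e.*

Proof. Let $Y\subset[0,1]$ be a Cantor set containing $0$ and $1$ with $m_1(Y)>1-\varepsilon$, and let $I_j$ be the components of $[0,1]-Y$. Take $\psi_j\in C_0^\infty(I_j)$ with $0\le\psi_j\le1$ and $\psi_j=1$ on an open interval $J_j$. The closure of $J=\bigcup_jJ_j$ contains $Y$. Let $z(t)$ be the distance from $t$ to the nearest integer, and set

$$F(s,t)=\sum_{j\geq1}\psi_j(s)\,z(N_jt)/N_j,$$

where the $N_j$ are integers with $N_j^{1/j}\geq2^{j+1}\|\psi_j\|_{C^2}$. We denote the partial derivatives of $F$ by $F_s$, $F_t$.

The $j$-th term of $F_s$ has $C^{0,\alpha}$-norm at most $\text{const.}\,\|\psi_j\|_{C^2}N_j^{\alpha-1}$. So $F_s$ is Hölder continuous of every order $\alpha<1$. Moreover $|F_s|\le1/2$ and $|F_t|\le1$, and $F$ vanishes on the boundary of the unit square. For $s\in J_j$ we have $F_t=z'(N_jt)=\pm1$ for a.e. $t$, and for $s\in Y$ we have $F_s=F_t=0$.

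For type (1) we set

$$c(x)=1-F_s(x_1,x_3),\qquad\sigma^0(x)=(F_t(x_1,x_3),\,0,\,c(x)).$$

For type (2) we consider the disjoint open sets

$$O_\pm=\bigcup_jJ_j\times\{t\in(0,1);\ z'(N_jt)=\pm1\}.$$

We take $\theta_\pm\in C^\infty(R^2)$ with $0\le\theta_\pm\le1/4$, positive exactly on $O_\pm$, and set

$$\Gamma(x)=\{v;\ |v_1|\le1,\ |v_2|\le1,\ |v_3-(\theta_+-\theta_-)v_1|\le1-\theta_+-\theta_-\},$$

$$\sigma^0(x)=(F_t,\,-F_s,\,1),$$

all functions being evaluated at $(x_1,x_2)$. This $\Gamma$ is of type (2). Each $v\in\Gamma(x)$ has $v_3\le1$, and over $O_\pm$ equality forces $v_1=\pm1$.

In both cases $\sigma^0\in K_\Gamma$, the field $\sigma^0-e_3$ is a circulation, and $\sigma^0_3=\beta_\Gamma(e_3,\cdot)$ a.e. Let $\sigma$ be a maximal flow and $\tau=\sigma-\sigma^0$. By Lemma 5.3, $\tau_3=0$, and for a.e. $x_3$ the field $(\tau_1,\tau_2)(\cdot,\cdot,x_3)$ is a circulation in the unit square. We write it as $(\partial_2\chi,-\partial_1\chi)$, with $\chi$ Lipschitz and zero outside the square.

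For a.e. $x_3$ and a.e. $x_1\in J$, the function $\tau_1(x_1,\cdot,x_3)$ does not change sign. In case (1) this is because $\sigma_1^0=\pm1$ is independent of $x_2$, and in case (2) the function is zero. Hence $\chi(x_1,\cdot)$ is monotone and therefore zero. By continuity, $\chi=0$ for $x_1\in Y$, so that $\nabla\chi=0$ a.e. there. Thus $\sigma=\sigma^0=e_3$ a.e. on $Y\times(0,1)^2$, where $\Gamma(x)=[-1,1]^3$. This completes the proof.

REMARK 5.5. In the problem $(\mathrm M\Phi_1)$ of Strang's type and the dynamic problem $(\mathrm M\Psi_2)$ of [16], a field enters only through its capacity constraint, its divergence and its normal trace. Hence in an optimal solution each field may be replaced by a stable element of its class. The conclusion of Theorem 4.2 therefore holds for suitable optimal solutions of both problems. So does that of Theorem 5.2 for each capacity mapping which satisfies (5.1) or (5.2).

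## 6. Max-flow min-cut theorem without convexity

For each $x\in\Omega$ let $G(x)$ be a set whose convex hull is $\Gamma(x)$. It has the same support function as $\Gamma(x)$, so the min-cut problem is unchanged. We define:

$(\mathrm{MF}_G)$ Maximize $\int_A\sigma\cdot\nu\,dH_{n-1}$ over the feasible flows of (MF) with $\sigma(x)\in G(x)$ a.e.

We denote the supremum by $MF_G$.

**Theorem 6.1.** (1) *If* (2.4) *holds, then $MF_G=MC$.*

(2) *Suppose that $G(x)\supset\partial\Gamma(x)$ for all $x$, or that $G(x)\supset\operatorname{sk}\Gamma(x)$ for all $x$ and one of* (5.1), (5.2) *holds. Then $MF_G=MC$ and $(\mathrm{MF}_G)$ has an optimal solution.*

Proof. By Theorem 2.1, $MF_G\le MC$. Let $\sigma$ be a maximal flow of (MF) and let $0\le\lambda<1$. Every extreme point of $\Gamma(x)$ belongs to $G(x)$. So under (2.4), Theorem 4.3 shows that a stable element of $[\lambda\sigma]$ is feasible for $(\mathrm{MF}_G)$. Its value is $\lambda MC$, and (1) follows as $\lambda\to1$. Assertion (2) follows from Theorems 4.2 and 5.2.

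For homogeneous networks we can decide exactly when the supremum is attained. The averaging argument in the necessity part is the one used for gradients by Cellina [4] and Friesecke [10].

**Theorem 6.2.** *Let $G\subset R^n$ be independent of $x$. Assume that its convex hull $P$ is compact and has $0$ in its interior, and that $P$ is a polytope or $n\le3$. Then the following are equivalent.*

(1) *For every bounded Lipschitz domain $\Omega$ and all disjoint Borel sets $A,B\subset\partial\Omega$, problem $(\mathrm{MF}_G)$ has an optimal solution.*

(2) $G\supset\operatorname{sk}P$.

Proof. By Theorem 6.1 (2), the second condition implies the first. Conversely, assume (1) and let $q$ lie in a face $\Phi$ of $P$ with $\dim\Phi\le1$. Then $q\in\partial P$. Let $\nu_0$ be an outer unit normal to $P$ at $q$, so that $q\cdot\nu_0>0$, and take $\Omega$, $A$, $B$ as in (5.3).

Let $\sigma$ be an optimal solution of $(\mathrm{MF}_G)$. By Theorem 6.1 (1) it is a maximal flow of (MF). Lemma 5.3 with $\sigma^0=q$ shows that $\tau=\sigma-q$ is a circulation. Hence the mean of $\sigma$ over $\Omega$ is $q$. For every small ball $W\subset\Omega$, the point $q$ is then a proper convex combination of the means of $\sigma$ over $W$ and over $\Omega-W$. Both means lie in $P$, and therefore in $\Phi$. By Lebesgue's differentiation theorem, $\sigma(x)\in\Phi$ a.e.

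It follows that $\tau=\varphi e$ with a fixed unit vector $e$ and a scalar function $\varphi$ of compact support. Since $\tau$ is a circulation, $e\cdot\nabla\varphi=0$ on $R^n$, and so $\varphi=0$. Thus $\sigma=q$ a.e., and $q\in G$. This completes the proof.

REMARK 6.3. Let $P$ be a polytope with vertices in $Z^n$ and with $0$ in its interior, and let $G=P\cap Z^n$. By Theorem 6.1, the values of flows with integer components come arbitrarily close to $MC$. By Theorem 6.2, there is a cylinder in which none of them reaches it. So the integrality theorem in its literal form fails for every such $P$, and Theorem 5.2 takes its place.

REMARK 6.4. The proof that (1) implies (2) in Theorem 6.2 is valid for every compact convex $P$ with $0$ in its interior. We do not know whether the converse holds for all such $P$ when $n\geq4$. In these dimensions $P$ need not coincide with a polyhedral cone near a relative interior point of a two-dimensional face, and Corollary 3.4 then gives no information.
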